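\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[parfill]{parskip}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newcommand{\M}{\mathcal M}
\newcommand{\Q}{\mathcal Q}
\newcommand{\J}{\mathcal J}
\newcommand{\K}{\mathcal K}
\title{\bf Mixture Quantiles Estimated at Optimal Hellinger Rates in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mixture of quantile functions can be fitted by convex regression, although its log likelihood is not concave. We determine the statistical cost of this convenience. Suppose that the $I$ basis quantile functions have Cs\"org\H{o}--R\'ev\'esz constant at most $\gamma$. We give a least squares estimator, computed from $N$ observations by $O(\log N)$ quadratic programs, whose Hellinger risk satisfies
\[
\mathbb E\,h^2(P,P_{\widehat\theta})\le C\Big\{\gamma^2\inf_\theta h^2(P,P_\theta)+\frac{I+\gamma^2\log N}{N}\Big\}
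\]
for every distribution $P$, with an absolute constant $C$. No moments, Fisher information or conditioning of the basis are assumed. For the usual analytic bases, $I$ can be replaced by $\gamma\log^2N$, however many functions are mixed. Sparse and nonparametric models are covered as well. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time estimator with values in the model can lower either exponent of $\gamma$, and maximum likelihood is intractable even for $\gamma=1$. Minimum Wasserstein distance estimators can have squared Hellinger error of order $N^{-1/2}$ with two basis functions.
\end{abstract}

\section{Introduction}

A procedure for fitting a distribution should run quickly, use the data well, and tolerate a slightly wrong model. This paper asks whether all three demands can be met when the quantile function is a weighted sum of given basis functions.

\citet{PLU} fit such models by regressing sample quantiles on the basis under nonnegativity constraints. They prove consistency, and asymptotic normality for a fixed number of quantiles. In their experiments the regression is much faster than maximum likelihood, and it works with thousands of basis functions. It usually gives a somewhat lower likelihood. This leaves open whether a convex fit must give up accuracy, and how the error depends on the size of the basis.

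Regression on order statistics goes back to \citet{Ogawa} and \citet{Lloyd}, and \citet{Parzen} gives a continuous version. With suitable weights it is asymptotically efficient in regular models of fixed dimension, as is the L-moment method of \citet{ACM}. The closest recent work is \citet{AO}. They estimate quantile mixtures by quadratic programming, allow many components and an imperfect $L_2$ fit, and derive distributional approximations for the weights. \citet{MW} study Wasserstein projection onto shape-constrained convex sets of quantile functions. These results do not provide a finite-sample Hellinger oracle inequality.

Such an inequality is the standard benchmark in density estimation. In a correctly specified model, the Hellinger error of maximum likelihood is controlled by an entropy integral \citep{WS}. The test-based estimators of \citet{Birge} and the $\rho$-estimators of \citet{BBS} keep comparable rates under arbitrary misspecification, which maximum likelihood does not. No efficient algorithm is known for them in general. Fast univariate methods based on piecewise polynomials return a density outside the model \citep{ADLS}. \citet{CL} extend minimum distance methods to the Hellinger loss, and \citet{Compton} obtain optimal bounds for mixtures of arbitrary densities. In a mixture of quantiles the density is not linear in the weights, so the latter theory does not apply.

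We show that constrained least squares meets this benchmark for every model whose quantile functions have a bounded Cs\"org\H{o}--R\'ev\'esz constant $\gamma$. The common basis functions have this property, and nonnegative mixing preserves it. Parameters on the boundary, supports that depend on the parameter, and infinite means are all allowed. To our knowledge, this is the first such guarantee for a polynomial-time estimator of mixture quantiles. We also show that its dependence on $\gamma$ is forced by computation. On an explicit family of models, exhaustive search pays nothing for $\gamma$, while every polynomial-time estimator pays $\gamma^{2-o(1)}$ unless $\mathrm{NP}=\mathrm{RP}$.

The classical optimal weights lead to a sum of squared differences of rescaled residuals, and they require the unknown density. Our starting point is that Hardy's inequality makes a rough version of this sum comparable to the squared Hellinger distance. The weights need only be correct within a constant factor. The comparison fails in the extreme tails, so the estimator may trim them at a fixed price per quantile.

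Section~\ref{s:model} specifies the models, and Section~\ref{s:est} defines the estimator. Section~\ref{s:oracle} states the oracle inequality and the resulting rates. Section~\ref{s:hard} gives the computational lower bounds. Section~\ref{s:wass} examines Wasserstein-type errors, and Section~\ref{s:concl} concludes. The proofs are in the appendices.

\section{Mixture Quantiles Model}\label{s:model}

Let $I=$ number of basis functions; $Q_1,\dots,Q_I=$ basis functions on $(0,1)$; $\Theta=$ feasible set; $F_G,P_G=$ distribution function and law with quantile function $G$; $\bar p=\min(p,1-p)$; $\gamma\ge1$ a given number; $\ell(p)=\bar p/\gamma$. The Hellinger distance is defined by $h^2(P,P')=\frac12\int(\sqrt{dP}-\sqrt{dP'})^2$, and we write $G$ for $P_G$ inside $h$. The letters $C,c$ denote positive absolute constants, and $a\asymp b$ means $cb\le a\le Cb$.

\paragraph{Model formulation}
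Let $\Q_\gamma$ be the set of functions $G$ on $(0,1)$ with a positive, locally Lipschitz derivative such that
\begin{equation}\label{cr}
\bar p\,|G''(p)|\le\gamma\,G'(p)\quad\text{for almost every }p.
\end{equation}
With $p(1-p)$ in place of $\bar p$, this is the condition of \citet{CR}; see also \citet{LMW}. A \emph{model} is any nonempty set $\M\subset\Q_\gamma$. The main example is
\begin{equation}\label{mix}
\M=\Big\{G_\theta=\theta_0+\sum_{i=1}^I\theta_iQ_i:\ \theta\in\Theta\Big\}.
\end{equation}
Condition \eqref{cr} defines a convex cone. If each $Q_i$ belongs to $\Q_\gamma$, then so does every nonconstant $G_\theta$ with $\theta_1,\dots,\theta_I\ge0$. In particular, $\gamma$ does not grow when functions are mixed.

\paragraph{Basis functions}
For $-1<s\le0$, a density is $s$-concave exactly when $(G')^{-(1+s)}$ is concave; the case $s=0$ means log-concave. The logarithmic derivative of a positive concave function on $(0,1)$ is at most $1/\bar p$ in absolute value, so \eqref{cr} holds with $\gamma=1/(1+s)$. Thus $\gamma=1$ for the normal, logistic, exponential and uniform laws, and $\gamma=1+1/\nu$ for Student's $t_\nu$. A generalized Pareto law with $G'(p)=(1-p)^{-\alpha}$ has $\gamma=\max(1,|\alpha|)$.

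Multimodal laws are allowed. For example, let $G$ be an I-spline whose derivative is a B-spline series of degree at least one, with positive coefficients $\theta_i$ and equidistant knots of spacing $1/K$. The derivative and recurrence formulas for B-splines show that the linear constraints $|\theta_i-\theta_{i-1}|\le(\gamma/K)\min(\theta_i,\theta_{i-1})$ imply \eqref{cr}.

\section{Parameter Estimation by Trimmed Regression on Spacings}\label{s:est}

Let $N=$ sample size; $m=$ number of observations per spacing; $J=(N+1)/m$; $p_j=j/J$; $y_j=$ the $(jm)$-th order statistic, $0<j<J$; $\bar\jmath=\min(j,J-j)$; $\ell_j=\ell(p_j)$; $\Delta_jy=y_j-y_{j-1}$; $\Delta_jG=G(p_j)-G(p_{j-1})$; $\K=$ set of powers of two in $[16\gamma,J/2)$; $\J_k=\{k+1,\dots,J-k\}$. We assume that $J$ is an even integer. This can be arranged by discarding fewer than $2m$ observations before sorting.

\paragraph{Weights}
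Put $n_0=J/2$, and $n_{i+1}=n_i-\lfloor n_i/(4\gamma)\rfloor$ as long as $n_i\ge4\gamma$. The integer intervals $(n_{i+1},n_i]$ and $(J-n_i,J-n_{i+1}]$ are called \emph{blocks}. There are at most $C\gamma\log J$ blocks, and they cover $\J_k$ for every $k\in\K$. For $j$ in a block $(a,b]$, define
\[
w_j=\frac{b-a}{y_b-y_a},\qquad z_j=\min(w_j\Delta_jy,\,30).
\]
Thus $z_j$ is a spacing divided by the mean spacing in its block, capped at $30$.

\paragraph{Optimization problem statement}
For a trimming level $k\in\K$, define the error
\[
S_k(G)=\sum_{j\in\J_k}\Big\{(z_j-w_j\Delta_jG)^2+\Big(\frac{w_j}{J\ell_j}\Big)^2\big(y_j-G(p_j)\big)^2\Big\}
\]
and the band constraints
\begin{equation}\label{band}
G(p_j-\ell_j/32)\le y_j\le G(p_j+\ell_j/32)\qquad\text{for all $j$ with }\bar\jmath\ge k/2.
\end{equation}
The estimator $(\widehat k,\widehat G)$ solves
\begin{equation}\label{est}
\min_{k\in\K,\ G\in\M}\ S_k(G)+k\qquad\text{subject to \eqref{band}}.
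\end{equation}
Any feasible point whose value is within $1$ of the infimum will do. A level is skipped if one of its weights is infinite. If no level is feasible, $\widehat G$ is an arbitrary member of $\M$.

\paragraph{Computation}
For fixed $k$, problem \eqref{est} is convex whenever $\M$ is convex. For \eqref{mix} with polyhedral $\Theta$, it is a linear least squares problem in $I+1$ variables with fewer than $2J$ additional linear constraints. At most $\log_2J$ such quadratic programs are solved, so the estimator is computable in polynomial time; as usual, we disregard rounding of the inputs. Only values of the basis quantile functions are used. A cardinality constraint makes the programs mixed-integer, as in \citet{PLU}.

\section{Oracle Inequality in Hellinger Distance}\label{s:oracle}

Fix $G\in\M$ and $k\in\K$. Let $\M_k(G)=$ set of $\widetilde G\in\M$ for which some vector $y$ satisfies \eqref{band} with both $G$ and $\widetilde G$; $v(\widetilde G)=(\Delta_j\widetilde G/\Delta_jG-1)_{j\in\J_k}$; $\|\cdot\|=$ Euclidean norm; $W(V)=\mathbb E\sup_{v\in V}\langle Z,v\rangle$ for a standard normal vector $Z$; and
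\[
V_k(r)=\big\{v(\widetilde G)/\sqrt J:\ \widetilde G\in\M_k(G),\ h(G,\widetilde G)\le r,\ \|v(\widetilde G)\|\le r\sqrt J\big\}.
\]
The \emph{effective dimension} $D(G)$ is the infimum of the numbers $D\ge1$ such that $W(V_k(r))\le r\sqrt D$ for all $k\in\K$ and $r\ge\sqrt{D/N}$. It does not depend on the data.

\begin{Proposition}\label{p:main}
There are absolute constants $C_0,C$ with the following property. Let $\M\subset\Q_\gamma$, $N\ge2$, $\delta\in(0,1)$ and $m\ge C_0\log(N/\delta)$. Let the observations be i.i.d.\ from an arbitrary law $P$ on $\mathbb R$. Then, with probability at least $1-\delta$,
\begin{equation}\label{oracle}
h^2(P,\widehat G)\le C\inf_{G\in\M}\Big\{\gamma^2h^2(P,G)+\frac{D(G)+\gamma^2m}{N}\Big\}.
\end{equation}
\end{Proposition}

\begin{Proposition}\label{p:dim}
The following bounds hold for every $G\in\M$.
\begin{itemize}
\item[(a)] In the model \eqref{mix}, $D(G)\le I$.
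\item[(b)] If every $\theta\in\Theta$ has at most $S\le I$ nonzero entries among $\theta_1,\dots,\theta_I$, then $D(G)\le CS\log(eI/S)$.
\item[(c)] Suppose that $\theta_1,\dots,\theta_I\ge0$ on $\Theta$. Suppose also that, for all $i$ and $p$, the function $Q_i'$ extends holomorphically to the disc $|z-p|<\ell(p)$ with $|Q_i'(z)|\le2Q_i'(p)$. Then $D(G)\le C\gamma\log^2N$, whatever the value of $I$.
\item[(d)] Let $\mathcal N(u,r)$ be the number of Hellinger balls of radius $u$ needed to cover $\{\widetilde G\in\bigcup_k\M_k(G):h(G,\widetilde G)\le r\}$. If $D_0\ge1$ and
$\int_0^r\sqrt{\log\mathcal N(u,r)}\,du\le r\sqrt{D_0}$ for all $r\ge\sqrt{D_0/N}$, then $D(G)\le C\gamma^2D_0$.
\item[(e)] Let $-1<s\le0$ and $\gamma=1/(1+s)$. The model of all $s$-concave densities is convex, and $D(G)\le C_sN^{1/5}$, where $C_s$ depends only on $s$.
\end{itemize}
\end{Proposition}

Appendices~\ref{a:main} and~\ref{a:dim} contain the proofs. Taking $\delta=1/N$ and $m\asymp\log N$ gives the bound in the abstract. The term $I/N$ has the optimal order, since the local asymptotic minimax risk in a regular model with $I+1$ free parameters is $(I+1)/(8N)$. Part (d) is the entropy condition of likelihood theory, without brackets. Part (e) gives the minimax rate $N^{-4/5}$ \citep{DW,KS} by convex optimization, uniformly over the class and with robustness. For $s<0$ the likelihood problem is not convex, which motivated the estimators of \citet{KM}.

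The assumption in (c) holds for normal, Student, generalized Pareto and generalized beta (second kind) bases. One value of $\gamma$ serves for any compact set of shape parameters; see Appendix~\ref{a:dim}. Nonnegativity alone therefore gives a nearly parametric rate. This applies to the $4792$ generalized beta quantile functions used by \citet{PLU}.

The bound controls the body and the tails together, because $|\sqrt{P(A)}-\sqrt{P'(A)}|\le\sqrt2\,h(P,P')$ for every event $A$. All probabilities much larger than the right side of \eqref{oracle} are estimated with small relative error.

\section{Computational Lower Bounds}\label{s:hard}

In this section the model is \eqref{mix}, with $Q_i\in\Q_\gamma$ and $\Theta$ a polytope of nonnegative coefficients given by rational linear constraints. A \emph{polynomial-time estimator} is a randomized algorithm that returns a point $\widehat\theta\in\Theta$. It may read the observations and the values of the basis functions to any precision. Its running time is polynomial in $N$, $I$, $\gamma$ and the length of the constraints.

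\begin{Proposition}\label{p:hard}
Assume $\mathrm{NP}\ne\mathrm{RP}$, and fix $K\ge1$ and $\varepsilon\in(0,1)$. For each of the following guarantees, no polynomial-time estimator achieves it with probability at least $2/3$ in all such models and for all $N\ge2$.
\begin{itemize}
\item[(a)] For every $P$ in the model, $h^2(P,G_{\widehat\theta})\le K(I\log N)^K\gamma^{2-\varepsilon}/N$.
\item[(b)] For every $P$, $h^2(P,G_{\widehat\theta})\le KI^K\gamma^{2-\varepsilon}\inf_\theta h^2(P,G_\theta)+K(I\gamma)^KN^{-1/K}$.
\item[(c)] When $\gamma=1$, for every $P$, the log likelihood of $\widehat\theta$ is within $1$ of its supremum, provided the supremum is finite.
\end{itemize}
\end{Proposition}

The proof is in Appendix~\ref{a:hard}. Parts (a) and (b) show that each of the two factors $\gamma^2$ in \eqref{oracle} has the best possible exponent. The obstacle is computational. The models in the proof have Hellinger $1/N$-nets of size $(CN)^I$. On them, the estimator of \citet{Birge} has risk at most $C\{\inf_\theta h^2(P,G_\theta)+I\log N/N\}$, with no dependence on $\gamma$. Part (c) shows that maximum likelihood is intractable even in the class where \eqref{oracle} has absolute constants.

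The reduction hides an integer program in the phases of an oscillating density. Periodic densities also encode lattice problems in \citet{BRST}. As in \citet{PV}, the hardness uses the requirement that the estimate belong to the model.

\section{Discussion of Estimation with Wasserstein-Type Errors}\label{s:wass}

Call an error measure \emph{monotone} if it is a nondecreasing function of the absolute differences between sample quantiles and model quantiles. Examples are the Wasserstein distances and the weighted $L_q$ errors of \citet{PLU}, with any nonnegative weights on the individual quantiles. The weights may depend on the data.

\begin{Proposition}\label{p:wass}
For every sufficiently large $N$ there are $Q_1,Q_2\in\Q_1$ with the following property. Let $\M=\{(1-t)Q_1+tQ_2:0\le t\le1\}$, and draw the sample from $P_{Q_1}$. With probability at least $c$, every monotone error measure is minimized over $\M$ at $Q_2$. Moreover, $h^2(Q_1,Q_2)\ge cN^{-1/2}$.
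\end{Proposition}

The proof is in Appendix~\ref{a:wass}. In the same model, estimator \eqref{est} has risk $O(\log N/N)$. Thus the spacings in \eqref{est} cannot be replaced by a better weighting of the individual quantiles.

\section{Conclusion}\label{s:concl}

Under a condition that nonnegative mixing preserves, constrained least squares estimates mixture quantiles with the finite-sample rates of likelihood theory and the robustness of test-based estimators. The additional costs are a factor $\gamma^2$, whose exponent is optimal in polynomial time, and an additive term $\gamma^2\log N/N$. For fixed $\gamma$, the logarithm matters only when the effective dimension is below $\log N$. We have not optimized the numerical constants or tested the method on data. Basis functions with kinks violate \eqref{cr} and are not covered.

\begin{thebibliography}{99}\small
\bibitem[Acharya et al.(2017)]{ADLS} Acharya, J., I. Diakonikolas, J. Li, and L. Schmidt (2017). Sample-optimal density estimation in nearly-linear time. \emph{SODA}.
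\bibitem[Alvarez et al.(2025)]{ACM} Alvarez, L., C. Chiann, and P. Morettin (2025). Inference on model parameters with many L-moments. \emph{J. Econometrics}.
\bibitem[Alvarez and Orestes(2026)]{AO} Alvarez, L. and V. Orestes (2026). Quantile mixture models: Theory and applications. arXiv:2612.35512.
\bibitem[Baraud et al.(2017)]{BBS} Baraud, Y., L. Birg\'e, and M. Sart (2017). A new method for estimation and model selection: $\rho$-estimation. \emph{Invent. Math.} 207.
\bibitem[Birg\'e(2006)]{Birge} Birg\'e, L. (2006). Model selection via testing: An alternative to (penalized) maximum likelihood estimators. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 42.
\bibitem[Bruna et al.(2021)]{BRST} Bruna, J., O. Regev, M. J. Song, and Y. Tang (2021). Continuous LWE. \emph{STOC}.
\bibitem[Compton and Li(2026)]{CL} Compton, S. and J. Li (2026). Density estimation for Hellinger via minimum-distance estimators: Mixtures of Gaussians, log-concave, and more. arXiv:2606.11469.
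\bibitem[Compton et al.(2026)]{Compton} Compton, S., G. Lugosi, J. Mourtada, J. Qian, and N. Zhivotovskiy (2026). Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142.
\bibitem[Cs\"org\H{o} and R\'ev\'esz(1978)]{CR} Cs\"org\H{o}, M. and P. R\'ev\'esz (1978). Strong approximations of the quantile process. \emph{Ann. Statist.} 6.
\bibitem[Doss and Wellner(2016)]{DW} Doss, C. and J. Wellner (2016). Global rates of convergence of the MLEs of log-concave and $s$-concave densities. \emph{Ann. Statist.} 44.
\bibitem[Garey and Johnson(1979)]{GJ} Garey, M. and D. Johnson (1979). \emph{Computers and Intractability}. Freeman.
\bibitem[Kim and Samworth(2016)]{KS} Kim, A. and R. Samworth (2016). Global rates of convergence in log-concave density estimation. \emph{Ann. Statist.} 44.
\bibitem[Koenker and Mizera(2010)]{KM} Koenker, R. and I. Mizera (2010). Quasi-concave density estimation. \emph{Ann. Statist.} 38.
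\bibitem[Laha et al.(2020)]{LMW} Laha, N., Z. Miao, and J. Wellner (2020). Bi-$s^*$-concave distributions. arXiv:2006.03989.
\bibitem[Lloyd(1952)]{Lloyd} Lloyd, E. (1952). Least-squares estimation of location and scale parameters using order statistics. \emph{Biometrika} 39.
\bibitem[Matsuda and Wong(2026)]{MW} Matsuda, T. and T.-K. L. Wong (2026). Shape-constrained density estimation with Wasserstein projection. arXiv:2603.08939.
\bibitem[Ogawa(1951)]{Ogawa} Ogawa, J. (1951). Contributions to the theory of systematic statistics, I. \emph{Osaka Math. J.} 3.
\bibitem[Parzen(1979)]{Parzen} Parzen, E. (1979). Nonparametric statistical data modeling. \emph{J. Amer. Statist. Assoc.} 74.
\bibitem[Peng et al.(2023)]{PLU} Peng, C., Y. Li, and S. Uryasev (2023). Mixture quantiles estimated by constrained linear regression. arXiv:2305.00081.
\bibitem[Pitt and Valiant(1988)]{PV} Pitt, L. and L. Valiant (1988). Computational limitations on learning from examples. \emph{J. ACM} 35.
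\bibitem[Vershynin(2018)]{Ver} Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\bibitem[Wong and Shen(1995)]{WS} Wong, W. H. and X. Shen (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. \emph{Ann. Statist.} 23.
\bibitem[Zobel and Munk(2026)]{ZM} Zobel, M. and A. Munk (2026). Structure preservation of 2-Wasserstein barycenters on the real line with applications to log-concave distributions. arXiv:2611.30633.
\end{thebibliography}

\appendix

\section{Proof of Proposition \ref{p:main}}\label{a:main}

We use Hardy's inequalities $\sum_j(j^{-1}\sum_{i\le j}x_i)^2\le4\sum_jx_j^2$ and $\int_0^a(g(p)/p)^2dp\le4\int_0^ag'(p)^2dp$, where $g(0)=0$. We also use Talagrand's comparison inequality \citep[Section 8.6]{Ver}. Let $X$ have independent centered coordinates of sub-Gaussian norm at most $\kappa$, and let $V$ contain $0$ and lie in the ball of radius $r$ about $0$. Then, with probability at least $1-2e^{-x}$,
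\begin{equation}\label{tal}
\sup_{v\in V}|\langle X,v\rangle|\le C\kappa\big(W(V)+r\sqrt x\big).
\end{equation}

The function $\ell$ is $1$-Lipschitz. Integrating \eqref{cr} therefore gives, for $G\in\Q_\gamma$ and $|u-p|\le\ell(p)/2$,
\begin{equation}\label{local}
e^{-1}\le\frac{G'(u)}{G'(p)}\le e,\qquad\Big|\frac{G'(u)}{G'(p)}-1\Big|\le\frac{4|u-p|}{\ell(p)}.
\end{equation}
If $k\in\K$ and $\bar p\ge k/J$, then $1/J\le\ell(p)/16$. Given a vector $y$, put
\[
u_j(G)=F_G(y_j),\qquad\rho_j(G)=|u_j(G)-p_j|/\ell_j.
\]
The $j$-th constraint in \eqref{band} says that $\rho_j(G)\le1/32$. It implies $y_j=G(u_j(G))$.

\subsection{Comparison of the error with the Hellinger distance}

\begin{Lemma}\label{l:w}
Let $G\in\Q_\gamma$ and an arbitrary vector $y$ satisfy \eqref{band} at level $k\in\K$. Then, for $j\in\J_k$,
\[
\frac1{12}\le w_j\Delta_jG\le15,\qquad\frac{w_j}{J\ell_j}|y_j-G(p_j)|\asymp\rho_j(G).
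\]
\end{Lemma}

\begin{proof}
Let $(a,b]$ be the block containing $j$. Both $a$ and $b$ are at distance at least $3k/4$ from $0$ and $J$, so \eqref{band} applies to them. Let $p^\circ$ be the one of $p_a,p_b$ that is closer to $1/2$, and put $\lambda=p_b-p_a$. By construction, $\ell(p^\circ)/8\le\lambda\le\ell(p^\circ)/4$. Hence $|u_b-u_a-\lambda|\le\ell(p^\circ)/16\le\lambda/2$.

The points $p_a,p_b,u_a,u_b$ lie within $\ell(p^\circ)/2$ of $p^\circ$. By \eqref{local},
\[
\frac{y_b-y_a}{\lambda G'(p^\circ)}\in\Big[\frac1{2e},\frac{3e}2\Big],\qquad\frac{J\Delta_jG}{G'(p^\circ)}\in[e^{-1},e].
\]
Since $w_j=J\lambda/(y_b-y_a)$, we get $2/(3e^2)\le w_j\Delta_jG\le2e^2$. Finally, \eqref{local} gives $|G(u_j)-G(p_j)|\asymp J\Delta_jG\,|u_j-p_j|$, which proves the second claim.
\end{proof}

\begin{Lemma}\label{l:h}
Let $G_1,G_2\in\M_k(G)$ and $v=(\Delta_jG_2/\Delta_jG_1-1)_{j\in\J_k}$. Then
\begin{equation}\label{lip}
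\|v\|^2\le C\gamma^2Jh^2(G_1,G_2).
\end{equation}
If $G_1$ and $G_2$ also satisfy \eqref{band} with the same vector $y$, then
\begin{equation}\label{conv}
Jh^2(G_1,G_2)\le C\Big\{\|v\|^2+\sum_{j\in\J_k}\big(\rho_j(G_1)^2+\rho_j(G_2)^2\big)+k\Big\}.
\end{equation}
\end{Lemma}

\begin{proof}
Let $\Pi=[p_k,1-p_k]$, $p\in\Pi$ and $\ell=\ell(p)$. Choose grid points $p_a\in[p+\ell/16,p+\ell/8]$ and $p_b\in[p+\ell/4,p+5\ell/16]$. The indices $a,b$ occur in \eqref{band}, and $\ell_a/32,\ell_b/32\le\ell/24$. The definition of $\M_k(G)$ gives
\begin{align*}
G_2(p)&\le G_2(p_a-\ell_a/32)\le G(p_a+\ell_a/32)\le G(p_b-\ell_b/32)\\
&\le G_1(p_b+\ell_b/32)\le G_1(p+3\ell/8).
\end{align*}
The same argument applies to the left of $p$. Thus $T=G_1^{-1}\circ G_2$ is defined on $\Pi$, and
\begin{equation}\label{sand}
|T(p)-p|\le3\ell(p)/8.
\end{equation}
Lemma~\ref{l:w} gives $\Delta_jG_1\asymp\Delta_jG\asymp\Delta_jG_2$ for $j\in\J_k$, so $G_1'\asymp G_2'$ on $\Pi$. Since $T'(p)=G_2'(p)/G_1'(T(p))$, it follows from \eqref{local} that
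\begin{equation}\label{tprime}
T'(p)\asymp1,\qquad\Big|T'(p)-\frac{G_2'(p)}{G_1'(p)}\Big|\le C\,\frac{|T(p)-p|}{\ell(p)}\qquad(p\in\Pi).
\end{equation}

Extend $T$ linearly on both sides of $\Pi$ so that $T(0)=0$ and $T(1)=1$. By \eqref{sand}, still $T'\asymp1$. The substitution $x=G_2(p)$ shows that the interval $G_2(\Pi)$ contributes $\int_\Pi(\sqrt{T'}-1)^2$ to $2h^2(G_1,G_2)$. The half-line to its left has masses $T(p_k)$ and $p_k$ under the two laws. Its contribution lies between $(\sqrt{T(p_k)}-\sqrt{p_k})^2$ and $3p_k$. The right half-line is treated in the same way. Hence
\begin{equation}\label{hT}
c\int_0^1(T'-1)^2\le h^2(G_1,G_2)\le\int_\Pi(T'-1)^2+3p_k.
\end{equation}

Hardy's inequality on each half of $(0,1)$ gives $\int_0^1((T(p)-p)/\ell(p))^2dp\le4\gamma^2\int_0^1(T'-1)^2$. With \eqref{tprime} and \eqref{hT}, this yields
\[
\int_\Pi(G_2'/G_1'-1)^2\le C\gamma^2h^2(G_1,G_2).
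\]
The number $v_j$ is the average of $G_2'/G_1'-1$ over $[p_{j-1},p_j]$ with weight $G_1'$. This weight varies by a bounded factor there, so Jensen's inequality proves \eqref{lip}.

For \eqref{conv}, let $p\in[p_{j-1},p_j]$ with $j\in\J_k$. By \eqref{local}, $|G_2'(p)/G_1'(p)-1-v_j|\le C/(J\ell_j)$. Moreover,
\[
G_1(T(p))-G_1(u_j(G_1))=G_2(p)-G_2(u_j(G_2)),
\]
and all four arguments lie within $\ell(p)/2$ of $p$. The mean value theorem gives $|T(p)-u_j(G_1)|\le C|p-u_j(G_2)|$. Inserting these bounds in \eqref{tprime}, we obtain
\[
|T'(p)-1|\le C\big\{|v_j|+\rho_j(G_1)+\rho_j(G_2)+1/(J\ell_j)\big\}.
\]
Now use \eqref{hT} and $\sum_{j\in\J_k}(J\ell_j)^{-2}\le C\gamma^2/k\le Ck$.
\end{proof}

\subsection{Reduction to a linear regression model}

\begin{Lemma}\label{l:reg}
Let $m\ge C_0\log(N/\delta)$. On a suitable probability space there are independent centered variables $\xi_1,\dots,\xi_J$, with $|\xi_j|\le1/50$ and sub-Gaussian norm at most $C/\sqrt m$, such that the following holds with probability at least $1-\delta/2$. Let $G\in\Q_\gamma$ and
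\[
R=C_1\gamma^2\big(1+Jh^2(P,G)\big),
\]
where $C_1\ge8$ is an absolute constant. For every $k\in\K$ with $k\ge2R$, the function $G$ satisfies \eqref{band}. With $a_j=w_j\Delta_jG$, we have
\[
z_j=a_j(1+\xi_j)+b_j\quad(j\in\J_k),\qquad\sum_{j\in\J_k}\big(b_j^2+\rho_j(G)^2\big)\le CR.
\]
\end{Lemma}

\begin{proof}
\emph{Sampling error.} Let $Q_P$ be the quantile function of $P$. We may write $y_j=Q_P(U_j)$, where $U_j=(\Gamma_1+\dots+\Gamma_j)/(\Gamma_1+\dots+\Gamma_J)$ and the $\Gamma_j$ are independent Gamma$(m,1)$ variables. Put $\eta_j=\Gamma_j/m-1$, so that $\mathbb P(|\eta_j|>t)\le2e^{-cmt^2}$ for $t\le1$. Define
\[
\xi_j=\eta_j\mathbf 1\{|\eta_j|\le1/100\}-\mu,
\]
where $\mu$ makes $\xi_j$ centered. These variables have the stated bounds. The Cauchy--Schwarz inequality gives $|\mu|\le2e^{-cm}\le1/J$ when $C_0$ is large.

Define a linear map $A$ by $(Ax)_j=j^{-1}\sum_{i\le j}x_i$ for $j\le J/2$, and $(Ax)_j=-(J-j)^{-1}\sum_{i>j}x_i$ for $J/2<j<J$. Its squared Frobenius norm is at most $C\log J$, and
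\begin{equation}\label{A}
\|Ax\|\le2\|x\|,\qquad|(Ax)_j|\le\min\big(\|x\|/\sqrt{\bar\jmath},\ \|x\|_1/\bar\jmath\big).
\end{equation}
For large $C_0$, the following inequalities hold for all $j$ with probability at least $1-\delta/2$:
\begin{equation}\label{event}
|\eta_j|\le\frac1{100},\quad\Big|\sum_{i\le j}\xi_i\Big|\le\sqrt j,\quad\Big|\sum_{i>j}\xi_i\Big|\le\sqrt{J-j},\quad\|A\xi\|\le1.
\end{equation}
The first three follow from a union bound. The last follows from \eqref{tal} applied to the image of the unit ball under $A^\top$, which has radius at most $2$ and width at most $C\sqrt{\log J}$.

Assume \eqref{event}, and let $\bar\xi$ be the mean of the $\xi_j$. Then
\[
e_j:=J\Delta_jU-1=\frac{\xi_j-\bar\xi}{1+\bar\xi+\mu}.
\]
Since $|\bar\xi|\le J^{-1/2}$, we have $|e_j|\le1/2$ and $\|e-\xi\|\le4$.

\emph{Misspecification.} Write $u_j=u_j(G)$, $u_0=0$, $u_J=1$ and $H=Jh^2(P,G)$. Consider the Markov kernel that sends $x$ to the uniform law on $[F_P(x-),F_P(x)]$, where $F_P$ is the distribution function of $P$. It maps $P$ to the uniform law on $[0,1]$. Since $P_G$ has no atoms, its image gives mass $F_G(Q_P(U_j))=u_j$ to $[0,U_j)$ for $0<j<J$. Markov kernels do not increase the Hellinger distance, so
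\[
\sum_{j=1}^J\big(\sqrt{\Delta_ju}-\sqrt{\Delta_jU}\big)^2\le2h^2(P,G).
\]
Put $d_j=J(\Delta_ju-\Delta_jU)$. As $J\Delta_jU\asymp1$, we get $\sum_j\min(d_j^2,|d_j|)\le CH$. Separating the entries with $|d_j|\le1$ from the others gives $d=d'+d''$ with $\|d'\|^2\le CH$ and $\|d''\|_1\le CH$.

The entries of $e+d$ sum to zero, and therefore $\rho_j(G)=\gamma|(A(e+d))_j|$. By \eqref{A} and \eqref{event},
\[
\rho_j(G)\le C\gamma\big(\sqrt{(1+H)/\bar\jmath}+H/\bar\jmath\big).
\]
For large $C_1$, this is at most $1/32$ whenever $\bar\jmath\ge R$. This proves \eqref{band} for $k\ge2R$. The same decomposition gives
\begin{equation}\label{rho}
\sum_{\bar\jmath\ge R}\rho_j(G)^2\le C\gamma^2\big(\|A\xi\|^2+\|e-\xi\|^2+\|d'\|^2+H^2/R\big)\le CR.
\end{equation}

\emph{Spacings.} Let $j\in\J_k$. There are $\zeta\in[u_{j-1},u_j]$ and $\zeta'\in[p_{j-1},p_j]$ with $\Delta_jy=G'(\zeta)\Delta_ju$ and $\Delta_jG=G'(\zeta')/J$. Both points lie within $\ell_j/2$ of $p_j$. By \eqref{local},
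\[
w_j\Delta_jy=a_j(1+e_j+d_j)(1+\omega_j),\qquad|\omega_j|\le C\big(\rho_{j-1}(G)+\rho_j(G)+\gamma/\bar\jmath\big)\le C.
\]
Lemma~\ref{l:w} shows that $a_j(1+\xi_j)\in[0,30]$, and $z_j$ is the projection of $w_j\Delta_jy$ onto this interval. Hence
\[
b_j^2\le C\big\{\min(1,d_j^2)+(e_j-\xi_j)^2+\omega_j^2\big\}.
\]
Summing over $\J_k$ and using \eqref{rho} completes the proof.
\end{proof}

\subsection{Completion of the proof}

It suffices to prove \eqref{oracle} for a fixed $G\in\M$, since $G$ may be chosen to attain the infimum within a factor of two. Let $D=2D(G)$, and let $R$ be as in Lemma~\ref{l:reg}. If $R\ge J/8$ or $D\ge N$, the claim follows from $h\le1$. Otherwise, the power of two $k^*\in[2R,4R)$ belongs to $\K$. We work on the event of Lemma~\ref{l:reg}, on which $(k^*,G)$ is feasible.

\emph{A common trimming level.} Put $k=\max(k^*,\widehat k)$. Both $G$ and $\widehat G$ satisfy \eqref{band} at level $k$, so $\widehat G\in\M_k(G)$. The set $\J_{k^*}\setminus\J_k$ has at most $2k$ elements, and $2a_j^2\xi_j^2\le2(15/50)^2<1/4$. Lemmas~\ref{l:w} and~\ref{l:reg} therefore give
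\[
S_{k^*}(G)\le S_k(G)+k/2+CR.
\]
The weights do not depend on the level, so
\[
S_k(\widehat G)+\widehat k\le S_{\widehat k}(\widehat G)+\widehat k\le S_{k^*}(G)+k^*+1.
\]
Since $\widehat k\ge k-4R$, we conclude that
\begin{equation}\label{basic}
S_k(\widehat G)+k/2\le S_k(G)+CR.
\end{equation}

Let $v=v(\widehat G)$. The spacing residuals of $G$ and $\widehat G$ are $a_j\xi_j+b_j$ and $a_j\xi_j+b_j-a_jv_j$. Expand the squares in \eqref{basic}, and use $2|a_jb_jv_j|\le a_j^2v_j^2/2+2b_j^2$. With Lemmas~\ref{l:w} and~\ref{l:reg}, this gives
\[
\|v\|^2+\sum_{j\in\J_k}\rho_j(\widehat G)^2+k\le C(|Y|+R),\qquad Y=\sum_{j\in\J_k}a_j^2\xi_jv_j.
\]
By \eqref{conv},
\begin{equation}\label{almost}
\|v\|^2+Jh^2(G,\widehat G)\le C(|Y|+R).
\end{equation}

\emph{The noise term.} The numbers $a_j$ depend on the data, but only through one factor per block. For $j$ in a block $B$, put $c_j=\Delta_jG/\max_{i\in B}\Delta_iG\le1$. These numbers are deterministic. On $B\cap\J_k$ we have $a_j=\alpha_Bc_j$, where $\alpha_B\le C$ by Lemma~\ref{l:w} and \eqref{local}. Therefore
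\[
|Y|\le C\max_\sigma\sum_{j\in\J_k}\sigma_jc_j^2\xi_jv_j,
\]
where $\sigma$ ranges over the sign vectors that are constant on blocks. There are at most $J^{C\gamma}$ of them.

Let $r_0=\sqrt{D/N}$. Apply \eqref{tal} to $X=(\sigma_jc_j^2\xi_j)_j$ and $V=V_{k'}(2^ir_0)$, for every $\sigma$, every $k'\in\K$ and every integer $i\ge0$ with $2^ir_0\le360$. There are at most $N^{C\gamma}$ choices. With $x=C\gamma\log(N/\delta)$, all these inequalities hold simultaneously with probability at least $1-\delta/2$.

Put $r=\max\{r_0,\ h(G,\widehat G),\ \|v\|/\sqrt J\}$. Lemma~\ref{l:w} gives $|v_j|\le180$, so $r\le180$. Choosing $i$ with $r\le2^ir_0<2r$, we obtain
\[
|Y|\le C\sqrt{J/m}\;r\sqrt{D+x}.
\]
Since $mJ\ge N$, inequality \eqref{almost} yields $r^2\le r_0^2+Cr\sqrt{(D+x)/N}+CR/J$. As $x\le C\gamma m$ and $1/J\le m/N$, it follows that
\[
h^2(G,\widehat G)\le r^2\le C\Big\{\gamma^2h^2(P,G)+\frac{D+\gamma^2m}N\Big\}.
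\]
The triangle inequality gives \eqref{oracle}. \qed

\section{Proof of Proposition \ref{p:dim}}\label{a:dim}

(a) The set $V_k(r)$ lies in the span of the $I$ vectors $(\Delta_jQ_i/\Delta_jG)_j$ and has radius at most $r$. Its width is at most $r\sqrt I$.

(b) The set lies in a union of $\binom IS$ subspaces of dimension at most $S+1$. Gaussian concentration bounds its width by $r\big(\sqrt{S+1}+\sqrt{2\log\binom IS}\big)$.

(c) By the triangle inequality, every nonnegative mixture $\widetilde G$ satisfies $|\widetilde G'(z)|\le2\widetilde G'(p)$ on the same discs. A block corresponds to an interval within $\ell(p^\circ)/4$ of its inner endpoint $p^\circ$. By Cauchy's estimates, the Taylor polynomial of $\widetilde G'$ at $p^\circ$ of degree $\lceil\log N\rceil$ has error at most $C\widetilde G'(p^\circ)/N$ on this interval.

For $\widetilde G\in\M_k(G)$ and $j\in\J_k$ in the block, Lemma~\ref{l:w} gives $\widetilde G'(p^\circ)\asymp J\Delta_jG$. Hence $V_k(r)$ lies within distance $C/N$ of a fixed subspace of dimension $D'\le C\gamma\log^2N$. For $r\ge N^{-1/2}$,
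\[
W(V_k(r))\le r\sqrt{D'}+C\sqrt J/N\le Cr\sqrt{\gamma\log^2N}.
\]

(d) By \eqref{lip} and $\Delta_j\widetilde G\asymp\Delta_jG$, the map $\widetilde G\mapsto v(\widetilde G)/\sqrt J$ is $C\gamma$-Lipschitz on $(\M_k(G),h)$. Dudley's entropy inequality \citep[Section 8.1]{Ver} gives
\[
W(V_k(r))\le C\gamma\int_0^r\sqrt{\log\mathcal N(u,r)}\,du.
\]

(e) The function $(a,b)\mapsto(a^{-\gamma}+b^{-\gamma})^{-1/\gamma}$ is increasing and concave. Thus concavity of $(G')^{-1/\gamma}$ is preserved under addition, and the model is convex. See \citet{MW} and \citet{ZM} for convexity results of this kind.

Normalize $G(1/2)=0$ and $G'(1/2)=1$, and let $\widetilde G\in\M_k(G)$. Then $\widetilde G'(1/2)\asymp1$. Concavity of $(\widetilde G')^{-1/\gamma}$ bounds the density of $\widetilde G$ by $2^\gamma/\widetilde G'(1/2)$. By \eqref{sand}, $\widetilde G(5/16)\le0\le\widetilde G(11/16)$. By \eqref{cr}, $\widetilde G'$ is bounded above and below on $[1/8,7/8]$ by positive constants depending on $s$.

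After a common rescaling, all these densities are therefore at most $M$ everywhere and at least $1/M$ on $[-1,1]$, for some $M=M(s)$. By \citet[Theorem 3.1]{DW}, the $s$-concave densities with these two properties have Hellinger entropy at most $C_{M,s}u^{-1/2}$ at radius $u$. The integral in (d) is thus at most $C_sr^{3/4}$, and (d) applies with $D_0$ a sufficiently large multiple of $N^{1/5}$. \qed

\paragraph{Bases satisfying the assumption in (c)}
For generalized Pareto laws, the assumption follows directly from $Q'(z)=(1-z)^{-\alpha}$. More generally, let $f$ be the density of $Q$ and $x=Q(p)$. Suppose that, for some $\beta\in(0,1)$ and all $p$, the density is holomorphic and satisfies $|f(z)/f(x)-1|\le1/2$ on the disc $|z-x|<\beta\bar p/f(x)$.

By Rouch\'e's theorem, the distribution function then has a holomorphic inverse on the disc of radius $\beta\bar p/2$ about $p$. On that disc $|Q'|\le2Q'(p)$. Together with Cauchy's estimate, this gives both \eqref{cr} and the assumption in (c), with $\gamma=4/\beta$.

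The ratio $\bar p/f(x)$ is $O(1/(1+|x|))$ for the normal law, $O(1+|x|)$ for Student laws, and $O(x)$ for generalized beta laws of the second kind. The explicit densities satisfy $f(z)/f(x)=1+O(\beta)$ on the corresponding discs. These estimates are uniform on compact sets of shape parameters, so a small fixed $\beta$ suffices.

\section{Proof of Proposition \ref{p:hard}}\label{a:hard}

We reduce from positive one-in-three satisfiability, which is NP-complete \citep[problem LO4]{GJ}. An instance is a list of triples from $\{1,\dots,L\}$. A solution is a vector $x\in\{0,1\}^L$ whose entries sum to $1$ on each triple. We may assume that $L$ is large.

Let $\mathcal X$ be the polytope of $x\in[0,1]^L$ satisfying the same equations. It contains $(1/3,\dots,1/3)$. Call $x\in\mathcal X$ \emph{fractional} if some $x_i$ lies in $[1/4,3/4]$. If $x$ is not fractional, rounding changes each sum by less than $3/4$, and so produces a solution. A solution can be checked directly. It therefore suffices to find a nonfractional point of a solvable instance, in polynomial time and with probability at least $1/2$.

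\paragraph{The model}
Let $n=L^\tau$, where $\tau$ is an integer with $\tau\varepsilon>K+3$. In particular, $\tau\ge4$. Let $\chi$ be the $1$-periodic function equal to $(1-10|t-1/2|)_+$ on $[0,1]$. For $0<a\le1/2$, define
\[
f_a(t)=1+a\chi(Lt)\sin(2\pi nt),\qquad0\le t\le1.
\]
The sine is odd about the center of each of the $L$ bumps of $\chi(Lt)$, so each bump of $f_a-1$ integrates to zero. Thus $f_a$ is a density. Its quantile function $H_a$ is the identity outside the bumps and maps the support of each bump onto itself.

Fix a $C^2$ piecewise polynomial $\phi:\mathbb R\to[0,1]$ that vanishes outside $[0,1]$ and equals $1$ on $[0.3,0.7]$. Put $\phi_i(t)=\phi(Lt-i+1)$, so that $\phi_i\circ H_a=\phi_i$. The model consists of
\[
G_x=H_a+\frac1n\sum_{i=1}^Lx_i\phi_i=\Psi_x\circ H_a,\qquad\Psi_x(t)=t+\frac1n\sum_{i=1}^Lx_i\phi_i(t),\qquad x\in\mathcal X.
\]
This is a mixture of the $I=L+1$ functions $H_a$ and $H_a+(L/n)\phi_i$, with the nonnegative weights $1-\sum_ix_i/L$ and $x_i/L$.

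We have $H_a'\ge2/3$ and $|H_a''|\le8\sup|f_a'|\le60an$. The first two derivatives of $(L/n)\phi_i$ are $O(L^3/n)=o(1)$. Hence the basis lies in $\Q_\gamma$ with $\gamma=Cn$ if $a=1/2$, and with $\gamma=1$ if $a=1/(100n)$.

Let $g_x$ be the density of $G_x$. On the window where $Lt-i+1\in[0.35,0.65]$, it equals $f_a(t-x_i/n)$. Outside the $L$ windows, it equals $1/\Psi_x'(\Psi_x^{-1}(t))$. Thus, for $t\in[(i-1)/L,i/L]$,
\begin{equation}\label{gx}
g_x(t)=1+a\chi(Lt)\sin\big(2\pi(nt-x_i)\big)+r_x(t),
\end{equation}
where $r_x=O(aL/n)$ on the windows and $r_x=O(L/n)$ elsewhere.

In all three parts we give the estimator a sample from the law $P$ with density $f_{1/2}$. This law does not depend on a solution. The basis functions can be evaluated, and the sample generated, to polynomially many digits in polynomial time.

\paragraph{Parts (a) and (b)}
Take $a=1/2$. By \eqref{gx}, on the $i$-th interval,
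\[
g_x(t)-f_{1/2}(t)=-\chi(Lt)\sin(\pi x_i)\cos(2\pi nt-\pi x_i)+O(L/n).
\]
All the densities lie in $[1/3,2]$, so the Hellinger distance is comparable to their $L_2$ distance. Consequently,
\begin{equation}\label{gap}
h^2(P,G_x)\le CL^2/n^2\ \text{ if $x$ is binary},\qquad h^2(P,G_x)\ge c/L\ \text{ if $x$ is fractional}.
\end{equation}
The formulas for $g_x$ also give $h(G_x,G_{x'})\le C\max_i|x_i-x_i'|$, which provides the nets mentioned in Section~\ref{s:hard}.

Let $x^*$ be a solution, and let $\widehat x$ be the output. For (a), take $N=\lfloor c_1n^2/L^2\rfloor$. If $c_1$ is small, \eqref{gap} shows that the total variation distance between $P^{\otimes N}$ and $P_{G_{x^*}}^{\otimes N}$ is at most $\sqrt{2N}\,h(P,G_{x^*})\le1/6$. The guarantee for $P_{G_{x^*}}$ therefore holds with probability at least $1/2$ under $P$. It reads
\[
h^2(G_{x^*},G_{\widehat x})=O\big(L^{K+2}(\log L)^Kn^{-\varepsilon}\big)=o(1/L).
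\]
By the triangle inequality and \eqref{gap}, $\widehat x$ is not fractional.

For (b), take $N$ polynomial in $L$ and large enough that $K(I\gamma)^KN^{-1/K}\le L^{-2}$. With probability at least $2/3$,
\[
h^2(P,G_{\widehat x})=O(L^{K+2}n^{-\varepsilon})+L^{-2}=o(1/L).
\]
Again $\widehat x$ is not fractional.

\paragraph{Part (c)}
Take $a=1/(100n)$. Then $g_x-1=O(L/n)$ and $\int(g_x-1)=0$. The function $f_{1/2}-1$ vanishes outside the windows. By \eqref{gx}, uniformly in $x$,
\begin{align*}
\int f_{1/2}\log g_x&=\int(f_{1/2}-1)(g_x-1)+O(L^2/n^2)\\
&=\frac a{4L}\Big(\int_0^1\chi^2\Big)\sum_{i=1}^L\cos(2\pi x_i)+O(L^2/n^2).
\end{align*}
In the last step, the terms of frequency $2n$ contribute $O(aL/n)$, by integration by parts. Since $n\ge L^4$, the value at a solution exceeds the value at every fractional point by at least $c/(nL)$.

The functions $\log g_x$ are $C$-Lipschitz on $[0,1]$. Their sample means therefore differ from their expectations by at most $C\int_0^1|F_N-F_P|$, simultaneously for all $x$, where $F_N$ is the empirical distribution function. This bound has expectation at most $C/\sqrt N$. Take $N=(nL)^4$. With probability $1-o(1)$, no point whose log likelihood is within $1$ of the maximum is fractional.

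In each case the satisfiability problem belongs to RP, contrary to the assumption. \qed

\section{Proof of Proposition \ref{p:wass}}\label{a:wass}

Let $n=\lceil N^{1/4}\rceil$ and
\[
\psi(p)=\frac{\sin^2(4\pi np)}{400n^2}\,\mathbf 1\{1/4\le p\le3/4\},\qquad Q_1(p)=p,\qquad Q_2(p)=p+\psi(p).
\]
The derivative $\psi'$ is Lipschitz, with $|\psi'|\le0.04$ and $|\psi''|\le0.8$. Hence $Q_1,Q_2\in\Q_1$. Both laws have support $[0,1]$, and
\[
2h^2(Q_1,Q_2)=\int_0^1\big(\sqrt{1+\psi'}-1\big)^2\ge c/n^2.
\]

The uniform quantile process converges weakly to a Brownian bridge, which exceeds $2$ throughout $[1/4,3/4]$ with positive probability. So, for large $N$ and with probability at least $c$, every sample $p$-quantile with $p\in[1/4,3/4]$ exceeds $p+N^{-1/2}$. Since $0\le\psi\le N^{-1/2}$, on this event every absolute residual of $Q_1+t\psi$ is nonincreasing in $t\in[0,1]$. Every monotone error measure is then minimized at $t=1$. \qed

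\end{document}
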